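# Worst-Case Settling Time of Online Voltage Control with an Unknown Grid Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeh, Yu, Shi and Wierman showed that a linearized distribution grid of unknown topology can be controlled with finitely many voltage violations. Their guarantee does not say when the last violation occurs. Under the same assumptions, we study the earliest deadline after which a deterministic controller can guarantee safety against worst-case disturbances, if it may violate the limits freely beforehand. The answer depends on the ratio $\lambda$ of the feasibility margin to the per-step disturbance bound. On radial grids with $n$ buses, there may be no deadline when $\lambda<1/6$. For every fixed $\lambda\ge2$, the optimal worst-case deadline is $2^{\Theta(n)}$, and the lower bound holds on instances where polynomially many violations suffice. Over all models allowed by the assumptions, which include meshed grids, a deadline always exists if and only if $\lambda\ge2$. In that class, for large $n$ and $2\le\lambda\le cn^{1/6}$, the logarithm of the optimal worst-case deadline is $n/\lambda^4$ up to polylogarithmic factors.

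## 1 Introduction

An operator who installs a learning controller on a feeder wants to know when it can be trusted. Yeh, Yu, Shi and Wierman [1] gave the first voltage controller with a worst-case guarantee for an unknown topology. It chases models consistent with the measurements, and the number of time steps at which it violates the voltage limits is bounded in advance. Every trajectory therefore becomes safe eventually.

A bound on the number of violations does not say when they occur. The journal version [2] notes that the result gives finite-time convergence with no explicit time bound. One might hope that this is an artifact of learning passively. The operator could schedule a commissioning period, probe the feeder as hard as the inverters allow, and then certify it for good. We ask how long that period must be.

### 1.1 Contributions

We keep the linear model and the three assumptions of [1]. Let $\eta$ bound the change of the exogenous voltage in one step, let $\epsilon$ be the feasibility margin, and put $\lambda=\epsilon/\eta$. All results concern deterministic controllers and worst-case disturbances.

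First, **the guarantee of [1] cannot be upgraded to a polynomial deadline at any fixed $\lambda$.** On radial grids with known reactances and unknown connections, the deadline can be exponential in $n$ for every fixed $\lambda$, and infinite for $\lambda<1/6$ (Theorem 1). On the exponential examples, the method of [1, 2] with Steiner point selection makes only $O_\lambda(n^{5/2})$ violations. A scheme that first identifies the grid and then operates without violations needs exponentially long on the same examples.

Second, **we determine how much margin a deadline requires** under the assumptions of [1] (Theorem 2). The threshold for existence is exactly $\epsilon=2\eta$. Above it, with $k$ controllable buses and $n\ge2k+C\lambda^6$, the exponent of the deadline is $k/\lambda^4$ up to logarithmic terms. These two lower bounds use meshed grids. The upper bounds hold for every model that the assumptions allow.

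### 1.2 Related Work

The framework behind [1] is due to Ho, Le, Doyle and Yue [3]. The journal version [2] sharpens the mistake bound and handles an unknown noise level. Topology recovery by inverter probing is studied in [4], and convergence under an inaccurate model with fixed loads in [5]. We know of no earlier bounds on the optimal deadline in the model of [1].

Existing lower bounds for adaptive control concern other quantities, such as regret [6] and the peak of a scalar state [7]. Ho [7] also defeats explore-then-commit controllers with a disturbance that cancels their excitation. Our examples use cancellation too, but they apply to controllers that never stop learning.

The closest antecedent is the exponential sample complexity of worst-case $\ell_1$ identification of FIR systems, due to Dahleh, Theodosopoulos and Tsitsiklis [8] and to Poolla and Tikku [9]. From that work we take the idea that a random sign vector hides from exponentially many probes. Hardness of identification does not imply hardness of control, since a controller can move cautiously and keep learning after its deadline. Indeed, the exponent in [8] decays quadratically with the error tolerance, whereas ours decays with the fourth power of the margin.

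Our controller combines Blackwell's approachability condition [10], optimistic exponential weights with a second-order correction [11], a self-consistent choice of prediction as in [12], and dead-zone projection [13]. The splitting in Lemma 1 is in the spirit of [14]. Lemma 4 is the standard random-coding argument for list decoding [15], and the hidden chain in Section 4.5 is a resisting oracle in the sense of [16].

## 2 Model

There is a substation and $n$ further buses, of which $k\ge1$ are controllable. The squared voltage magnitudes, measured from a fixed reference, satisfy
$$v(t+1)=X^\star q(t)+d(t),\qquad t\ge0. \tag{1}$$
The controllable reactive injection $q(t)$ lies in a box $Q$ and is zero at uncontrollable buses. The exogenous term $d(t)$, called $v^{\rm par}(t)$ in [1], lies in a known set $\mathcal V$. With $u(t)=q(t)-q(t-1)$ and $w(t)=d(t)-d(t-1)$,
$$v(t+1)=v(t)+X^\star u(t)+w(t).$$

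The *weight* of a line is twice its reactance. On a radial grid, $X^\star_{ij}$ is the total weight shared by the paths from the substation to $i$ and to $j$. On a meshed grid, $X^\star$ is the inverse of the reduced Laplacian whose conductances are the reciprocal weights. The two definitions agree on trees. The matrix $X^\star$ is unknown and lies in a known set $\mathcal X$.

The injection $q(0)$ is given. A *controller* chooses each later $q(t)$ as a function of $v(1),\dots,v(t)$. A voltage vector is *safe* if it lies in the box $[\underline v,\overline v]$.

**Definition 1.** A controller has *deadline* $T\ge1$ if $v(t)$ is safe for all $t>T$, for every possible $X^\star$ and every admissible disturbance sequence. The *settling time* $T^\star$ of an instance is the least deadline of any controller, or $\infty$ if there is none.

Our upper bounds allow any $X^\star\in\mathcal X$. In our lower bounds, $X^\star$ belongs to a known finite family of actual grids, $\mathcal X$ is its convex hull, and $q(0)=0$. We call such an instance *radial* if all of these grids are trees, and *meshed* if cycles are allowed.

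We measure voltage in units of $\eta>0$. Thus $\eta=1$ and $\epsilon=\lambda$, and we write $H=1+\lambda$.

## 3 Deadlines for Online Voltage Control

We first give the controller behind the upper bound for large $\lambda$, and then the assumptions and results.

### 3.1 Algorithm

Delete the uncontrollable columns of each model and rescale the others, so that $Q$ is a translate of $[-1,1]^k$. To *probe* $s\in[-1,1]^k$ is to play the centre of $Q$ minus $s$ and then the centre plus $s$.

Let $P_t$ be the set of $X\in\mathcal X$ consistent with the data. This means that $v(\tau)-Xq(\tau-1)\in\mathcal V$ for $\tau\le t$, and $\|v(\tau+1)-v(\tau)-Xu(\tau)\|_\infty\le1$ for $\tau<t$.

Stack the upper and lower limits by setting
$$x(t)=\begin{pmatrix}v(t)-\overline v+H\mathbf 1\\ \underline v+H\mathbf 1-v(t)\end{pmatrix}\in\mathbb R^{2n},\qquad \tilde X=\begin{pmatrix}X\\-X\end{pmatrix}.$$
Then $v(t)$ is safe exactly when $x(t)\preceq H\mathbf 1$.

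**Algorithm 1** (for $\lambda\ge14$). Set
$$\ell=\ln(2n),\quad \theta=\frac{14}{\lambda},\quad \Gamma=\frac{\lambda}{6\ell},\quad \alpha=\frac1{2\Gamma},\quad m=\left\lceil\frac{168^2k\ell^2}{\lambda^4}\right\rceil .$$

1. Probe every vector in the set $\mathcal U$ of Lemma 1.
2. At time $t=2|\mathcal U|+1$, fix $X^0\in P_t$ and play an injection with $x(t)+\tilde X^0u(t)\preceq0$. Put $t_0=t+1$. For $i\in[2n]$, initialize $\hat b_i=0\in\mathbb R^k$ and $S_i=0$.
3. At each time $t\ge t_0$, use the current $S_i$ to define
$$F_t(z)=\frac1\alpha\ln\sum_{i=1}^{2n}\exp(\alpha z_i-\alpha^2S_i).$$
For $y\in Q$, let $u=\theta(y-q(t-1))$, let $\hat x_i=x_i(t)+(\tilde X^0_i+\hat b_i)^\top u$, and let $p=\nabla F_t(\hat x)$. Choose $y$ so that
$$p^\top\big(x(t)+\tilde X(y-q(t-1))\big)\le0\quad\text{for all }X\in P_t, \tag{2}$$
and play $q(t)=q(t-1)+u$.
4. Write $x_i(t+1)-\hat x_i=e_i+\nu_i$, where $\nu_i$ is the nearest point of $[-3,3]$ to the left side. If $e_i\ne0$, add $e_iu/\|u\|_2^2$ to $\hat b_i$ and add $e_i^2$ to $S_i$. Return to step 3.

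The probes leave each row of $X^\star$ uncertain, but only by a small amount in Euclidean norm, apart from a component that acts like noise. Step 3 then protects the endangered buses on average, for all consistent models at once. Step 4 keeps the prediction errors at any one bus from accumulating. We do not claim that step 3 can be computed efficiently.

### 3.2 Assumptions

These are the assumptions of [1].

**Assumption 1.** $\|w(t)\|_\infty\le\eta$ for all $t$, and $\eta$ is known.

**Assumption 2.** $\mathcal X$ is a compact convex set of positive semidefinite matrices with nonnegative entries.

**Assumption 3.** $\mathcal V$ is compact and convex. For a known $\epsilon>0$, every $X\in\mathcal X$ and $d\in\mathcal V$ admit $q\in Q$ with
$$Xq+d\in[\underline v+(\eta+\epsilon)\mathbf 1,\ \overline v-(\eta+\epsilon)\mathbf 1].$$

As in [1], the limits may differ between buses, and our examples use this freedom. It can be removed by doubling $n$. Attach to each bus a passive twin with the same disturbance. Then add constants to the two disturbances, so that the bus meets the top of a common band at its old upper limit and the twin meets the bottom at the old lower limit.

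### 3.3 Main result

**Theorem 1 (Main Result).** Consider instances satisfying Assumptions 1–3.

(a) If $\lambda\ge2$, every instance has $T^\star\le2^k+1$.

(b) For every $\lambda>0$ and $n\ge3$, some radial instance has
$$T^\star\ge\tfrac12\exp\big(c_\lambda(n-2)\big)-2\lambda-8,\qquad c_\lambda=(2+\lambda)^{-O(1+\lambda)}.$$

(c) For every $0<\lambda<1/6$, some radial instance with $n=3$ has $T^\star=\infty$.

The worst-case settling time of radial grids is therefore $2^{\Theta(n)}$ for each fixed $\lambda\ge2$. The next theorem describes the dependence on $\lambda$ for the full class allowed by the assumptions.

**Theorem 2 (Dependence on the margin).** Consider instances satisfying Assumptions 1–3. There are absolute constants $c,C>0$ for which the following hold.

(a) For every $0<\lambda<2$, some meshed instance has $T^\star=\infty$.

(b) If $\lambda\ge14$, then on every instance Algorithm 1 has a deadline of at most
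$$2(4k^3)^m+\lambda\ln(5k)+2,\qquad m=\lceil168^2k\ln^2(2n)/\lambda^4\rceil .$$

(c) If $\lambda\ge2$, $k\ge3$ and $n\ge2k+C\lambda^6$, some meshed instance with these parameters has
$$T^\star\ge c\lambda^{-10}\exp(ck/\lambda^4)-2.$$

Theorems 1(a) and 2(a) place the threshold for existence of a deadline exactly at $\lambda=2$.

Now let $T^\star(n,\lambda)$ be the supremum of $T^\star$ over instances with $n$ buses. Take $k=\lfloor n/4\rfloor$ in part (c), and use Theorem 1(a) when $\lambda<14$. After adjusting the constants, for large $n$ and $2\le\lambda\le cn^{1/6}$,
$$c\,\frac n{\lambda^4}\ \le\ \ln T^\star(n,\lambda)\ \le\ C\,\frac{n\ln^3n}{\lambda^4}.$$

The theorem also locates the margin needed for a polynomial deadline. Assumption 3 survives a decrease of $\epsilon$, so part (b) gives a deadline polynomial in $k$ and $\ln n$ whenever $\lambda\ge\max\{14,\,13k^{1/4}\sqrt{\ln 2n}\}$. By part (c), the worst case is superpolynomial when $n=k^2$ and $2\le\lambda=o((k/\ln k)^{1/4})$.

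## 4 Proofs

We prove the upper bounds first and then construct the examples. Theorem 1(c) is proved in Section 5. The standard results we use are the minimax theorem, Kakutani's fixed point theorem and Hoeffding's inequality.

In the lower bounds, an adversary sees $q(t)$ before choosing $d(t)$ and may postpone its choice of grid. The controller is deterministic, so the outcome is still one fixed grid and one fixed disturbance sequence. A finite admissible sequence is extended by holding it constant.

### 4.1 Upper bounds

The set $P_t$ is compact and convex, and it contains $X^\star$. Two facts follow from its definition.

* **(F1)** For each $X\in P_t$, some $y\in Q$ satisfies $x(t)+\tilde X(y-q(t-1))\preceq0$. This is Assumption 3 applied to $d=v(t)-Xq(t-1)$.
* **(F2)** After $s$ has been probed, every row $\Delta$ of the difference of two consistent models satisfies $|\Delta^\top s|\le1$. Indeed, both models explain the step $2s$ to within $1$.

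**Proof of Theorem 1(a).** Probe one vector from each antipodal pair in $\{\pm1\}^k$. This takes $2^k$ steps. By (F2), any two consistent models then differ by at most $1$ in the $\ell_1$ norm of each row.

From time $2^k+1$ on, pick any $X\in P_t$ and play the injection given by (F1). Since $\|u(t)\|_\infty\le2$, the model error contributes at most $2$ to each coordinate of $x(t+1)$, and the disturbance at most $1$. Hence $x(t+1)\preceq3\cdot\mathbf 1\preceq H\mathbf 1$. ∎

A larger margin allows far fewer probes.

**Lemma 1 (Probes).** For all integers $k,m\ge1$ there is $\mathcal U\subset[-1,1]^k$ with $|\mathcal U|\le(4k^3)^m$ and the following property. If $|\Delta^\top s|\le1$ for all $s\in\mathcal U$, then $\Delta=a+b$ with $\|a\|_1\le1$ and $\|b\|_2\le m^{-1/2}$.

*Proof.* Take the first $k$ columns of a Hadamard matrix whose order is a power of two in $[k,2k)$. A *piece* is plus or minus one of its rows, restricted to an interval of $[k]$. There are fewer than $4k^3$ pieces. Let $\mathcal U$ consist of the sums of at most $m$ pieces on disjoint intervals.

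The columns are orthogonal, so the mean of $(h^\top\Delta_I)^2$ over the rows $h$ is $\|\Delta_I\|_2^2$. Some piece on $I$ therefore has inner product at least $\|\Delta_I\|_2$ with $\Delta$. It follows that $\sum_I\|\Delta_I\|_2\le1$ for any family of at most $m$ disjoint intervals.

Scan $\Delta$ from left to right, closing an interval as soon as its norm exceeds $1/m$. Fewer than $m$ intervals are closed. Let $a$ hold the last coordinate of each closed interval, so that $\|a\|_1\le1$. The remainder $b$ consists of at most $m$ parts of norm at most $1/m$, so $\|b\|_2^2\le1/m$. ∎

By (F2) and Lemma 1, row $i$ of $\tilde X^\star-\tilde X^0$ can be written as $a_i+b_i$ with $\|a_i\|_1\le1$ and $\|b_i\|_2\le m^{-1/2}$.

**Lemma 2 (Algorithm 1 is well defined and learns).** A point $y$ satisfying (2) always exists, and $S_i\le\Gamma^2$ at all times.

*Proof.* For a probability vector $p$, let $Y(p)$ be the set of $y\in Q$ satisfying (2). The left side of (2) is affine in $y$ and in $X$. By (F1), its maximum over $X$ of the minimum over $y$ is at most zero. The minimax theorem shows that $Y(p)$ is nonempty. It is also convex, and $Y$ has a closed graph. The vector $\nabla F_t(\hat x)$ is a probability vector depending continuously on $y$. Kakutani's theorem now gives $y\in Y(\nabla F_t(\hat x))$.

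Step 4 projects $\hat b_i$ onto the slab
$$\{b:\ |x_i(t+1)-x_i(t)-(\tilde X^0_i+b)^\top u|\le3\}.$$
This slab contains $b_i$, because $|a_i^\top u|\le2$ and the noise is at most $1$. In particular, $e_i=0$ when $u=0$. Each update decreases $\|\hat b_i-b_i\|_2^2$ by at least $e_i^2/\|u\|_2^2$. This quantity starts at no more than $1/m$, and $\|u\|_2^2\le4\theta^2k$. Hence $S_i\le4\theta^2k/m\le\Gamma^2$, by the choice of $m$. ∎

**Proof of Theorem 2(b).** Let $f_t=F_t(x(t))$. By Lemma 2 and $\ell>1/2$,
$$F_t(0)\le\frac\ell\alpha=\frac\lambda3,\qquad \max_ix_i(t)\le f_t+\alpha\Gamma^2\le f_t+\frac\lambda6. \tag{3}$$
Lemma 2 also gives $|\alpha e_i|\le1/2$. Since $\exp(z-z^2)\le1+z$ for $z\ge-1/2$,
$$f_{t+1}\le F_t(\hat x)+\frac1\alpha\ln\sum_ip_i(1+\alpha e_i)+3\le F_t(\hat x)+p^\top e+3 .$$
Convexity of $F_t$ gives
$$F_t(\hat x)\le F_t\big((1-\theta)x(t)\big)+p^\top\big(\hat x-(1-\theta)x(t)\big).$$
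Moreover,
$$\hat x+e-(1-\theta)x(t)=\theta x(t)+\tilde X^\star u+\omega-\nu,$$
where $\omega=(w(t),-w(t))$. By (2) applied to $X^\star$, the inner product of the right side with $p$ is at most $0+1+3$. Combining these estimates and using convexity again,
$$f_{t+1}\le(1-\theta)f_t+\theta F_t(0)+7\le(1-\theta)f_t+\theta\cdot\frac{5\lambda}6 .$$

Step 2 leaves $\max_ix_i(t_0)\le2(1+\sqrt k)+1\le5k$, so $f_{t_0}\le5k+\lambda/3$. Therefore
$$f_t\le5\lambda/6+5k(1-\theta)^{t-t_0}.$$
Once $t-t_0\ge\theta^{-1}\ln(5k)$, inequality (3) gives $\max_ix_i(t)\le\lambda+1=H$. Finally, $t_0=2|\mathcal U|+2$. ∎

### 4.2 Radial grids

For $a,b\in\mathbb R^k$, write $\langle a,b\rangle=a^\top b/k$. If $s\in\{\pm1\}^k$ has independent coordinates and mean $\mu$, and $q\in[-1,1]^k$, Hoeffding's inequality gives
$$\Pr\big[|\langle s-\mu,q\rangle|>\delta\big]\le2e^{-\delta^2k/2}. \tag{4}$$

The idea is that probing cannot exclude a correlation between the topology and a random load pattern. When the load later follows that pattern, the controller must increase its response quickly, and one of the increases is too large.

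**Proof of Theorem 1(b).** Put $k=n-2$ and
$$L=\lceil2H\rceil+3,\quad R=16H+1,\quad g=LR^{L/2},\quad E=gR^L,\quad\delta=\frac1{8E}.$$

*The instance.* Two passive hubs, labelled $+$ and $-$, are joined to the substation by lines of weight $2E/k$. In the grid indexed by $s\in\{\pm1\}^k$, leaf $j$ is joined to hub $s_j$ by a line of weight $g$. The leaves are controllable, with $q\in[-1,1]^k$. Equation (1) becomes
$$v_j=gq_j+E\big(\langle\mathbf 1,q\rangle+s_j\langle s,q\rangle\big)+d_j,\qquad v_\pm=E\big(\langle\mathbf 1,q\rangle\pm\langle s,q\rangle\big)+d_\pm .$$
Let $\mathcal V=[-L,L]^n$. The limits are $\pm H$ at the leaves and $\pm(2E+L+H)$ at the hubs.

*Assumption 3.* The hubs always have margin $H$. The leaf block of any matrix in the convex hull is $gI+G$, where $G$ is positive semidefinite with diagonal entries $2E/k$. With $d$ restricted to the leaves, take $q=-(gI+G)^{-1}d$. Then
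$$q^\top Gq=-d^\top q-g\|q\|_2^2\le\frac{kL^2}{4g},\qquad |(Gq)_j|\le\sqrt{G_{jj}\,q^\top Gq}\le\frac g{\sqrt2}.$$
Hence $g|q_j|\le L+g/\sqrt2\le g$, and $q\in Q$.

*A reference trajectory.* Suppose that a controller has deadline $T$, where
$$2(T+L+2)e^{-\delta^2k/2}<1. \tag{5}$$
For a sign vector $\sigma$ and $0\le t\le T+L$, feed it the artificial measurements
$$v_j(t+1)=gq_j(t)+E\langle\mathbf 1,q(t)\rangle-\tfrac12(t-T)_+\sigma_j,\qquad v_\pm(t+1)=E\langle\mathbf 1,q(t)\rangle .$$
The injections $q(0),\dots,q(T)$ do not depend on $\sigma$. By (4) and (5), we can fix $\sigma$ so that $|\langle\sigma,\mathbf 1\rangle|\le\delta$ and so that $z_t=\langle\sigma,q(t)\rangle$ satisfies $|z_t|\le\delta$ for $t\le T$. This fixes the whole reference trajectory.

By (4) and (5) again, every $\rho\in[0,1]$ admits a sign vector $s$ with
$$|\langle s,q(t)\rangle-\rho z_t|\le\delta\qquad(0\le t\le T+L). \tag{6}$$

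As long as $|\langle s,q(t)\rangle|\le2\delta$, grid $s$ reproduces the reference trajectory under the disturbance
$$d_j(t)=-\tfrac12(t-T)_+\sigma_j-Es_j\langle s,q(t)\rangle,\qquad d_\pm(t)=\mp E\langle s,q(t)\rangle .$$
The correction terms have size at most $1/4$, so this disturbance lies in $\mathcal V$ and changes by at most $1$ per step. Taking $\rho=0$ shows that the entire reference trajectory is realizable. It is therefore safe after time $T$.

*The violation.* Multiply the leaf voltages produced by $q(T+L)$ by $\sigma_j$ and average over $j$. Safety gives
$$gz_{T+L}\ge L/2-H-E\delta>1,$$
so $z_{T+L}>1/g>\delta R^L$.

Let $\tau\le T+L$ be the first time after $T$ with $|z_\tau|>\delta R^{\tau-T}$. Choose $s$ from (6) with $\rho=R^{-(\tau-1-T)}$. Then $|\langle s,q(t)\rangle|\le2\delta$ for $t<\tau$, while
$$E|\langle s,q(\tau)\rangle|>E(R-1)\delta=2H.$$
Let grid $s$ reproduce the reference trajectory before time $\tau$, and omit the correction terms from $d(\tau)$. This last change is at most $3/4$, so it is admissible. Every leaf voltage now differs from a safe value by more than $2H$. Thus $v(\tau+1)$ is unsafe, a contradiction.

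So (5) fails. The theorem follows with $c_\lambda=\delta^2/2=1/(128L^2R^{3L})$. ∎

These instances are easy if one only counts violations. For known $\eta$, Theorem 1 of [2] bounds the count by
$$1+2\gamma\,\mathrm{diam}(\mathcal X)\,\|\overline q-\underline q\|_2/\epsilon,$$
where $\gamma=O(n^2)$ for Steiner point selection and the diameter is Euclidean in the upper-triangular entries. Entries of different models differ by at most $2E/k$, so the diameter is $O_\lambda(1)$. The count is therefore $O_\lambda(n^{5/2})$.

### 4.3 From signed matrices to meshed grids

The remaining examples are easier to describe with negative entries. A *signed instance* has dynamics (1), with the true matrix in a finite family of real $n_0\times k_0$ matrices $Y$. Its input box lies in $[-1,1]^{k_0}$, and $q(0)=0$. It satisfies Assumption 1, and it satisfies Assumption 3 on the convex hull of the family.

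**Lemma 3 (Realization).** Given a signed instance and $\zeta>0$, there is a meshed instance satisfying Assumptions 1–3 with the same $\lambda$, with $k=k_0+1$ and $n=n_0+k_0+2$, and with the following property. A controller for it with deadline $T$ yields a controller for the signed instance whose outputs are within $\zeta$ of their allowed intervals at all times $t>T$.

*Proof.* Append a zero row and a zero column to every $Y$. Let the new input range over $[-k_0,k_0]$. Fix $\beta>3\max|Y_{ij}|$, with the maximum over the whole family. Let $B$ be obtained from $Y$ by adding $\beta$ to every entry of the old rows and $\beta H/\zeta$ to every entry of the new row. Set
$$G=\frac1\Lambda\Big(I-\frac{\mathbf 1\mathbf 1^\top}{2k}\Big),\qquad Z=BG,\qquad \mathcal L=\begin{pmatrix}G+\tau Z^\top Z&-\tau Z^\top\\-\tau Z&\tau I\end{pmatrix}.$$

Each entry of $\Lambda Z$ in an old row is at least $\beta/2-\frac32\max|Y_{ij}|>0$, and the new row is positive too. For large $\Lambda$, the row sums of $Z$ are below $1$. The matrix $G$ has negative off-diagonal entries and positive row sums. So for small $\tau>0$, the symmetric matrix $\mathcal L$ has nonpositive off-diagonal entries and positive row sums. It is therefore the reduced Laplacian of a connected grid, and its inverse is positive definite and entrywise nonnegative. The family is finite, so one choice of $\Lambda,\tau$ works for all $Y$.

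Make the first $k$ buses controllable. Direct multiplication gives
$$\mathcal L^{-1}\binom q0=\binom{G^{-1}q}{Bq}.$$
Give the buses of the old rows their old disturbances and limits, and give all other buses zero disturbance. Let the controllable buses have limits wide enough that they always have margin $H$. Give the bus of the new row the limits $\pm H$. Assumption 3 holds, because the new input can make $\mathbf 1^\top q=0$.

Apart from the signed outputs, every term in the grid voltages is a known function of $q$. A controller for the signed instance can therefore simulate the grid. When the grid is safe, the new row forces $|\beta\mathbf 1^\top q|\le\zeta$. This is exactly the difference between the signed outputs and the corresponding voltages. ∎

### 4.4 No deadline below $\lambda=2$

The example has outputs that respond only to their own dedicated inputs. Their identity can be hidden forever. The adversary raises one of them three times before the controller can tell which one it is.

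**Proof of Theorem 2(a).** Let $\zeta=(2-\lambda)/9$ and fix an integer $J\ge27/\zeta$.

*The instance.* The inputs are $z_c,z_{ca},z_{cab}\in[0,1]$ for $c,a,b\in[J]$. One output, the *budget*, is the sum of all inputs. It has no disturbance and has limits $[-H,5+H]$.

A model assigns a pair $(a_c,b_c)$ to each $c$. For every triple $(c,a,b)$ there is an output
$$-z_{ca}-3z_{cab}-h_{cab}+d_{cab},\qquad h_{cab}=\begin{cases}z_c,&a\ne a_c,\\ z_{ca},&a=a_c,\ b\ne b_c,\\-z_{ca},&(a,b)=(a_c,b_c),\end{cases}$$
with limits $[-7-H,H]$. The set $\mathcal V$ consists of all $d$ such that
$$-2\le d_{cab}\le\rho_c+\rho_{ca}+\rho_{cab}$$
for some three probability vectors, indexed by $[J]$, $[J]^2$ and $[J]^3$.

*Assumption 3.* These outputs are always at least $-7$. For a mixture of models, let $\pi_{ca}=\Pr[a_c=a]$ and $\pi_{cab}=\Pr[(a_c,b_c)=(a,b)]$. The mean of $h_{cab}$ is $(1-\pi_{ca})z_c+(\pi_{ca}-2\pi_{cab})z_{ca}$. Choose
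$$z_c=\rho_c,\qquad z_{ca}=\frac{\pi_{ca}\rho_c+\rho_{ca}}{1+\pi_{ca}},\qquad z_{cab}=\frac{2\pi_{cab}z_{ca}+\rho_{cab}}3 .$$
These inputs lie in $[0,1]$ and make every output $(c,a,b)$ nonpositive. Their sum is at most $1+2+5/3<5$.

*The adversary.* Suppose that a controller stays within $\zeta$ of the limits after time $T$. Call an input *busy* if it exceeds $\zeta$. By the budget, fewer than $9/\zeta$ inputs are busy at any time $t\ge T$.

*Block* $c$ consists of the inputs and outputs with first index $c$. It is *quiet* if none of its inputs is busy. To *freeze* a block is to fix its pair arbitrarily and hold its disturbance constant from then on.

* For $t\le T$, set $d_{cab}=h_{cab}-1$. Each $h_{cab}$ ranges over an interval of length $1$, so this is admissible. The outputs do not depend on the model.
* At $T+1$, set $d_{cab}=h_{cab}-\zeta$ in every block that is quiet at both $T$ and $T+1$. Freeze the other blocks.
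* At $T+2$, choose a block $c$ that is quiet at $T$, $T+1$ and $T+2$. One exists because $J\ge27/\zeta$. Set $d_{cab}=h_{cab}+1-2\zeta$ in this block, and freeze all others.
* At $T+3$, choose $a_c$ so that $z_{ca_c}$ is not busy. Set $d_{ca_cb}=h_{ca_cb}+2-3\zeta$ for all $b$, and hold the other disturbances constant. The outputs still do not depend on $b_c$.
* At $T+4$, choose $b_c$ so that $z_{ca_cb_c}$ is not busy. Raise $d_{ca_cb_c}$ by $1$ and hold the rest constant.

At times $T+1$, $T+2$ and $T+3$, every changing coordinate moves by $1-\zeta$ plus a change in $h$ of size at most $\zeta$. Assumption 1 therefore holds. All coordinates are at least $-2$. They are at most $0$ outside block $c$, at most $1$ in it, at most $2$ on $(c,a_c,\cdot)$, and at most $3$ at $(c,a_c,b_c)$. Hence $d\in\mathcal V$.

The final output $(c,a_c,b_c)$ equals $d_{ca_cb_c}-3z_{ca_cb_c}$. This is at least $3-7\zeta>H+\zeta$, a contradiction. Lemma 3 completes the proof. ∎

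### 4.5 The fourth-power lower bound

In this subsection, $\langle h,y\rangle=h^\top y/b$ for vectors in $\mathbb R^b$.

**Lemma 4 (Codewords).** Let $b\ge1$, let $L=4/\delta^2$ be an integer, and let $N\le\frac12e^{b/L}$. There are $h_1,\dots,h_N\in\{\pm1\}^b$ such that:

(i) $|\langle h_i,h_j\rangle|\le\delta$ whenever $i\ne j$;

(ii) for each $y\in[-1,1]^b$, fewer than $L$ indices $i$ have $|\langle h_i,y\rangle|>\delta$.

*Proof.* Choose the vectors independently and uniformly. By (4), property (i) fails with probability at most $N^2e^{-2b/L}\le1/4$.

If (ii) fails, there are $L$ distinct indices, signs and a point $y$ with $\sum\pm\langle h_i,y\rangle>L\delta$. By linearity, $y$ can be taken to be a vertex of the cube. For each fixed choice, Hoeffding's inequality bounds the probability by $e^{-Lb\delta^2/2}=e^{-2b}$. There are at most $2^b(2N)^L\le(2e)^b$ choices. So (ii) fails with probability at most $2/e$, and $1/4+2/e<1$. ∎

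In the example, a load ramp reveals a key that no earlier probe has found. The controller then has $O(\lambda)$ steps to find a compensating direction at the end of a hidden chain. Earlier directions in the chain also compensate, but each is limited by an alarm with gain of order $\lambda^2$. A gain of this size can be hidden from $\exp(\Omega(k/\lambda^4))$ probes. The delicate point is that every mixture of models must be feasible, and the vectors $f$ below serve that purpose.

**Proof of Theorem 2(c).** Put $b=\lfloor(k-1)/2\rfloor$ and
$$W=\lambda+3,\quad r=\lceil3W\rceil,\quad E=r(4r+5),\quad\delta=\frac1{2E},\quad L=16E^2,\quad M=2rL .$$

*The instance.* Lemma 4 supplies enough codewords for
$$K=\left\lfloor \frac{e^{b/L}}{4+4rM}\right\rfloor$$
*keys* $\kappa$, each owning its own codewords $\sigma_\kappa$ and $g_{\kappa01}$, and $g_{\kappa jc},f_{\kappa jc}$ for $j\in[r]$, $c\in[M]$. If $K=0$, the claimed bound is trivial for a suitable constant, so assume $K\ge1$.

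A model is a key together with symbols $c_1,\dots,c_r\in[M]$. We set $c_0=1$. The input is $(y,z)\in[-1,1]^{2b}$. Before disturbances, the outputs are:

* *forcing* outputs $ry_i$, for $i\in[b]$;
* one *balance* output, $r\big(\langle\sigma_\kappa,y\rangle-4\sum_{j=0}^r\langle g_{\kappa jc_j},z\rangle\big)$;
* an *alarm* for each $(j,c)\in[r]\times[M]$, equal to $E\langle g_{\kappa,j-1,c_{j-1}},z\rangle$ if $c=c_j$ and to $-E\langle f_{\kappa jc},z\rangle$ otherwise.

All limits are $\pm(H+1)$. The forcing disturbance lies in the convex hull of $0$ and the vectors $-r\sigma_\kappa$. Every other disturbance lies in $[-\frac12,\frac12]$.

In each non-forcing output, the absolute values of the coefficients of the inner products sum to at most $E$. Consequently:

$(\ast)$ Changing every inner product by at most $\delta$ changes each non-forcing output by at most $1/2$.

*Assumption 3.* Fix a mixture of models and a forcing disturbance $-r\sum_\kappa\rho_\kappa\sigma_\kappa$, with $\rho\ge0$ and $\sum\rho_\kappa\le1$. For each key $\kappa$, let $\Pr$ denote the law of the symbols conditional on that key. If the key has probability zero, choose this law arbitrarily.

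Let $j\in\{0,\dots,r\}$ be the largest level at which some symbol $c$ has $\Pr[c_j=c]\ge1/2$. Level $0$ qualifies, so $j$ exists. Define
$$z_\kappa=\alpha g_{\kappa jc}+\sum_{c'}\beta_{c'}f_{\kappa,j+1,c'},\qquad \alpha=\frac1{4\Pr[c_j=c]},\qquad \beta_{c'}=\frac{\alpha\Pr[c_j=c,\ c_{j+1}=c']}{\Pr[c_{j+1}\ne c']},$$
omitting the sum if $j=r$. We have $\alpha\le1/2$. By maximality of $j$, each denominator $\Pr[c_{j+1}\ne c']$ exceeds $1/2$, so $\sum\beta_{c'}\le1/2$.

Take $y=\sum\rho_\kappa\sigma_\kappa$ and $z=\sum\rho_\kappa z_\kappa$. Both are nonnegative combinations of codewords with total weight at most $1$, so they lie in the cube. The forcing outputs cancel their disturbance exactly.

By Lemma 4(i), the inner product of any codeword with $y$ or $z$ is within $\delta$ of that codeword's coefficient. Replace each inner product by this coefficient and condition on $\kappa$. The mean balance is then
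$$r\rho_\kappa\big(1-4\alpha\Pr[c_j=c]\big)=0.$$
The mean of alarm $(j+1,c')$ is
$$E\rho_\kappa\big(\alpha\Pr[c_j=c,\ c_{j+1}=c']-\beta_{c'}\Pr[c_{j+1}\ne c']\big)=0,$$
and all other alarms vanish. By $(\ast)$, the true outputs of the mixture, including disturbances, lie in $[-1,1]$. This leaves margin $H$.

*The adversary.* Suppose that a controller stays within $1$ of the limits after time $T$, so that its outputs lie in $[-W,W]$. Suppose also that $2L(T+1)\le K$.

Call a codeword *active* at time $t$ if its inner product with $y(t)$ or $z(t)$ exceeds $\delta$ in absolute value. Fewer than $2L$ codewords are active at any time. The adversary chooses the non-forcing disturbances so that every inner product of absolute value at most $\delta$ is *truncated*, that is, replaced by zero. By $(\ast)$, these disturbances lie in $[-\frac12,\frac12]$, so they also satisfy Assumption 1.

For the inputs at times $0,\dots,T$, the adversary applies no forcing disturbance and reports zero on all other outputs. Some key $\kappa$ has no codeword active during this period. Every model with that key is consistent with the reports, and the adversary commits to it.

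At time $T+i$, for $i=1,\dots,r$, the forcing disturbance is $-i\sigma_\kappa$. After seeing the input, the adversary chooses $c_i$ so that neither $g_{\kappa ic_i}$ nor $f_{\kappa ic_i}$ has been active at times $T+1,\dots,T+i$. Fewer than $2rL=M$ symbols are excluded, so a choice exists.

The outputs generated at time $T+i$ do not depend on the later symbols. Indeed, under this rule, $g_{\kappa jc_j}$ and $f_{\kappa jc_j}$ are inactive at time $T+i$ for all $j\ge i$. The balance therefore involves only levels below $i$. For $j>i$, alarm $(j,c)$ equals the truncated value of $-E\langle f_{\kappa jc},z\rangle$ for every $c$, including $c=c_j$, where both possible formulas give zero. So the reports agree with the model that is finally chosen.

*The violation.* Consider the input at time $T+r$. The forcing outputs imply $r\langle\sigma_\kappa,y\rangle\ge r-W\ge2r/3$, so this inner product is not truncated. For $0\le j<r$, alarm $(j+1,c_{j+1})$ bounds the truncated value of $|\langle g_{\kappa jc_j},z\rangle|$ by $W/E$. The codeword $g_{\kappa rc_r}$ is inactive. Since $4r^2<E$, the balance is at least
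$$r-W-\frac{4r^2W}E>r-2W\ge W,$$
a contradiction.

Apply Lemma 3 with $\zeta=1$. It gives a meshed instance with $2b+1$ controllable buses, $3b+3+rM$ buses in all, and
$$T^\star\ge\frac K{2L}-1\ge\frac{e^{b/L}}{2L(4+4rM)}-2 .$$
For $\lambda\ge2$, we have $L=O(\lambda^4)$ and $rM=O(\lambda^6)$. To reach the prescribed $k$ and $n$, attach extra buses directly to the substation, with no disturbance and wide limits. ∎

## 5 Case Study

The experiments in [1] use $\eta=8.65$ and $\epsilon=0.1$, so $\lambda\approx0.012$. At this ratio, the assumptions do not yield a deadline even on a very small feeder. The example below proves this. It makes no claim about the particular 56-bus network used in [1].

**Proof of Theorem 1(c).** The feeder is either the path $0$–$3$–$1$–$2$ or the path $0$–$3$–$2$–$1$, where $0$ is the substation and all lines have weight $1$. Only bus $1$ is controllable, with $q\in[-1,1]$. The relevant column of $X^\star$ is $(g,2,1)^\top$, with $g=2$ or $g=3$.

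Let $\mathcal V=[-2,2]\times\{0\}^2$. The limits are $\pm H$ at bus $1$ and $\pm(2+H)$ elsewhere. Assumption 3 holds for all $g\in[2,3]$ with $q=-d_1/g$. Buses $2$ and $3$ reveal nothing about $g$.

Suppose that a controller has deadline $T$. Consider a time $t\ge T$ at which both feeders explain the history, each with $|d_1(t-1)|\le1$. Both values $w_1(t)=\pm1$ are then admissible, so safety requires $|v_1(t)+gu(t)|\le\lambda$ for $g=2$ and $g=3$. Taking linear combinations gives
$$|u(t)|\le2\lambda,\qquad |v_1(t)+\tfrac52u(t)|\le\lambda,\qquad |v_1(t)|\le5\lambda. \tag{7}$$

For $t<T$, set $d_1(t)=(\frac52-g)q(t)$. This is admissible, and both feeders produce $v_1(t+1)=\frac52q(t)$. Applying (7) at time $T$ gives $|u(T)|\le2\lambda$ and $|\frac52q(T)|\le\lambda$.

Now set
$$d_1(T)=(\tfrac52-g)q(T)\pm(1-\lambda),$$
where the sign is that of $q(T)$, or $+$ if $q(T)=0$. The change in $d_1$ is at most $\lambda+(1-\lambda)=1$, and $|d_1(T)|\le\lambda/5+1-\lambda\le1$. The two feeders again give the same voltage, and $|v_1(T+1)|\ge1-\lambda$.

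Applying (7) at time $T+1$ gives $1-\lambda\le5\lambda$. Hence $\lambda\ge1/6$. ∎

## 6 Conclusion

Counting violations and bounding the time of the last one are very different tasks. Under the assumptions of [1], the count is always finite. The deadline can be infinite when $\epsilon<2\eta$, and it can be exponential on radial grids at any fixed ratio $\epsilon/\eta$. For the full class of models, with $n=k^2$ buses, a polynomial deadline becomes possible at a margin of about $k^{1/4}\eta$, up to logarithmic factors.

The results have limits. For radial grids, we place the threshold for existence of a deadline only between $1/6$ and $2$, and we do not determine how the exponent depends on $\lambda$. The constants are poor, so the exponential bounds are asymptotic statements. The lower bounds also rely on disturbances tailored to the controller. They do not address randomized controllers that may fail with small probability against loads independent of their random choices. That relaxation seems the most promising route to short commissioning periods.

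## References

[1] C. Yeh, J. Yu, Y. Shi, A. Wierman. Robust online voltage control with an unknown grid topology. *ACM e-Energy*, 2022. arXiv:2206.14369.

[2] C. Yeh, J. Yu, Y. Shi, A. Wierman. Online learning for robust voltage control under uncertain grid topology. *IEEE Transactions on Smart Grid*, 2024. arXiv:2306.16674.

[3] D. Ho, H. M. Le, J. C. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021. arXiv:2103.11055.

[4] G. Cavraro, V. Kekatos. Graph algorithms for topology identification using power grid probing. arXiv:1803.04506, 2018.

[5] P. Zhang, B. Zhang. Optimal voltage control using online exponential barrier method. arXiv:2506.10247, 2025.

[6] X. Chen, E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

[7] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

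[8] M. A. Dahleh, T. V. Theodosopoulos, J. N. Tsitsiklis. The sample complexity of worst-case identification of FIR linear systems. *Systems & Control Letters* 20:157–166, 1993.

[9] K. Poolla, A. Tikku. On the time complexity of worst-case system identification. *IEEE Transactions on Automatic Control* 39, 1994.

[10] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[11] J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. *ICML*, 2014.

[12] C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. *NeurIPS*, 2016.

[13] G. C. Goodwin, K. S. Sin. *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[14] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[15] P. Elias. Error-correcting codes for list decoding. *IEEE Transactions on Information Theory* 37, 1991.

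[16] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
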